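\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\ZZ{\mathbb Z}
\def\PP{\mathbb P}
\def\EE{\mathbb E}

\begin{document}

\title{Contagion beyond risk dominance in large networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study diffusion from a finite set of agents in an infinite undirected network of bounded degree. At each date, an agent is active with probability $f(p)$, where $p$ is the share of its neighbors that were active. For a deterministic threshold $q>1/2$, \citet{mor00} showed that contagion occurs in no network. We show that arbitrarily little randomness can move this bound from $1/2$ to $1$. For every $q<1$, we construct one network in which one finite set takes over with probability close to one, if agents apply the threshold $q$ to large random samples of their neighbors, or if they imitate a random neighbor with a small positive probability. We then give exact conditions for contagion in some network for three classes of rules. If an agent needs $m$ active neighbors among $k$ drawn with replacement, the condition is $m<k$. If $f$ has a continuous unimodal derivative with $f'(0)>0$, it is that $f(p)>p$ for some $p$. If $f$ is continuous and equals $1$ near $1$, it is that $f(1/2)>0$. For rules that do not favor activity, contagion remains impossible in networks with a translation symmetry. Our construction also gives examples of lasting polarization under strict aggregation functions.
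\end{abstract}

\noindent{\bf JEL Classification}: C73, D85

\medskip

\noindent{\bf Keywords}: contagion, countable network, aggregation function, risk dominance, sampling best response, polarization

\section{Introduction}

A central lesson of the literature on coordination in networks is that local interaction favors the risk-dominant action. It has been drawn from models with mistakes \citep{ell93}, with logit choice \citep{blu93,mon-sab10,you11}, and with exact best responses. Its sharpest form is due to \citet{mor00}. Suppose that an agent adopts an action when a share at least $q$ of its neighbors use it. If $q>1/2$, that is, if the action is risk-dominated, then it cannot spread from a finite set to the whole population, whatever the network. \citet{oya-tak15} develop this theory for games with more actions. \citet{pes25} shows that a generalization of risk dominance governs equilibria in large, fine networks when each agent draws a threshold once and for all.

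\medskip

The present paper starts from the model of \citet{gra-rus-ven20}, who replace the threshold by an \emph{aggregation function}. This function gives the probability that an agent is active at the next date, and unanimous neighbors are always followed. It is \emph{strict} if both statuses are possible whenever the neighbors disagree. Their leading interpretation is that agents best respond to a random sample of their neighbors. They ask what becomes of a finite set of active agents, whether cascades and polarization can occur, and how much of the answer depends on the network. Their results describe the absorbing and transient sets of the process. These do not tell whether a finite set can conquer the society in the limit. They also leave open the study of functions that are neither strict nor deterministic.

Our aim is to answer the probabilistic form of Morris's question: \emph{for which aggregation functions is contagion possible in some network?} One might expect a smoothed version of risk dominance, with the bound $1/2$ recovered as the randomness vanishes. This turns out to be false.

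\medskip

Several other works are related to ours. \citet{san01} and \citet{oya-san-ter15} study sampling best responses in a well-mixed population, and \citet{wat02} and \citet{lel12} study cascades in random graphs. In these models a small seed grows when a single active contact is often enough to convert an agent. Our results cover rules for which this is extremely unlikely. \citet{ber-lip96} show that any equilibrium can be selected by designing the mistake probabilities. Here the rule is given, and only the network is designed. \citet{ber01} constructs finite graphs in which a set of bounded size takes over under the deterministic majority rule, which is the borderline case $q=1/2$.

The principle behind our construction comes from physics: noise of uneven intensity can push a particle through a periodic landscape in one direction \citep{but87,lan88}. \citet{sta-lak-khe26} use such ratchets to simulate probabilistic cellular automata by spin systems, choosing the interactions and two temperatures. We can choose only an unweighted graph, and the ratchet has to overcome an arbitrarily strong bias in a rule common to all agents.

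\medskip

Our findings are as follows. Let $f(p)$ be the probability of being active when a share $p$ of the neighbors is active.

First, a strict $f$ is contagious in some network if $f'(1)=0$, or if $f'(1)<1$ and $f'(0)>0$ (Theorem~\ref{th:main}). The shape of $f$ away from the two endpoints, and hence risk dominance, plays no role. This gives necessary and sufficient conditions for sampling rules, and for thresholds redrawn from a continuous unimodal density that is positive at $0$. For example, an action that is adopted only when $99$ of $100$ sampled neighbors use it is contagious in some network.

Second, for sampling and for occasional imitation, the network need not depend on the amount of noise (Theorem~\ref{th:small}). In a fixed network, the probability of contagion tends to one as the noise vanishes, although it is zero without noise when $q>1/2$. It follows that, with large samples, all strict symmetric equilibria of a finite symmetric game are contagious in one and the same network.

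Third, the network matters. For rules that do not favor activity, contagion is impossible when the network has a translation symmetry (Theorem~\ref{th:hom}). If such a rule also satisfies the assumptions of Theorem~\ref{th:main}, there is a network that stays polarized forever (Theorem~\ref{th:pol}). Finally, we settle the contagion question for continuous functions that equal $1$ near $1$ (Theorem~\ref{th:nonstrict}).

\medskip

Section~\ref{sec:frame} presents the model. Section~\ref{sec:main} describes the networks and states the main results. Section~\ref{sec:bias} deals with symmetry and polarization, and Section~\ref{sec:nonstrict} with nonstrict functions. Section~\ref{sec:conc} lists what remains open. The longer proofs are in Appendices~\ref{appA} to~\ref{appD}.

\section{The framework}\label{sec:frame}

\subsection{Networks and the diffusion process}

A \emph{network} is a countably infinite, connected, undirected simple graph with bounded degrees. Its nodes are the agents, and $\Gamma(x)$ is the set of neighbors of $x$. As in \citet{mor00}, agents react to the share of their neighbors that is active, in a way that does not depend on their degree. An \emph{aggregation function} is thus, in this paper, a nondecreasing map $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$. It is \emph{strict} if $0<f(p)<1$ for $0<p<1$.

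Let $U(x,t)$ be independent random variables, uniform on $(0,1)$. Given $X_0$, the set $X_t$ of agents active at date $t\ge1$ is defined by
\begin{equation}\label{eq:dyn}
x\in X_t\iff U(x,t)\le f\left(\frac{|\Gamma(x)\cap X_{t-1}|}{|\Gamma(x)|}\right).
\end{equation}
All agents revise at every date, so an active agent may become inactive again.

\begin{example}[\textbf{sampling}]
Let $1\le m\le k$. An agent draws $k$ neighbors uniformly with replacement, and is active if at least $m$ draws are active. The aggregation function is
\[
f_{m,k}(p)=\PP(\mathrm{Bin}(k,p)\ge m).
\]
With $m=\lceil qk\rceil$, this is the best response to the sample in a coordination game with threshold $q$.
\end{example}

\begin{example}[\textbf{occasional imitation}]
An agent copies a random neighbor with probability $\varepsilon$, and otherwise applies the threshold $q\in(0,1)$:
\[
f^{q,\varepsilon}(p)=(1-\varepsilon)\mathbf 1_{\{p\ge q\}}+\varepsilon p .
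\]
The case $\varepsilon=0$ is the model of \citet{mor00}.
\end{example}

\begin{example}[\textbf{redrawn thresholds}]
At each date, each agent draws a new threshold from an atomless distribution on $[0,1]$. Then $f$ is the distribution function of the threshold.
\end{example}

\subsection{Properties and first results}

Two properties will be used throughout. The first is \emph{monotonicity}: for fixed variables $U$, the set $X_t$ increases with $X_0$ and with $f$. The second is \emph{duality}. The function
\[
g(p)=1-f(1-p)
\]
is the probability of being inactive when a share $p$ of the neighbors is inactive. Hence the set of inactive agents evolves as a diffusion with aggregation function $g$.

A finite active set is still finite at every later date, so contagion has to be defined agent by agent.

\begin{definition}
The initial set $X_0$ \emph{takes over} if every agent is active at all sufficiently large dates. The function $f$ is \emph{contagious} in a network if some finite set takes over with positive probability.
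\end{definition}

There are two classical obstructions. The first is the martingale argument for the voter model, and the second is the bound of \citet{mor00}.

\begin{proposition}\label{pr:no}
If $f(p)\le p$ for all $p$, or if $f(1/2)=0$, then $f$ is contagious in no network.
\end{proposition}

\begin{proof}
Let $X_0$ be finite. In the first case, put $v_t=\sum_{x\in X_t}|\Gamma(x)|$. Then
\[
\EE(v_{t+1}\mid X_t)\le\sum_x|\Gamma(x)\cap X_t|=v_t .
\]
A nonnegative supermartingale is almost surely bounded, while a takeover requires $v_t\to\infty$.

In the second case, add the agents to $X_0$ one at a time, in the order of their first activation. Each of them has more than half of its neighbors in the set already built. Each addition therefore lowers the number of links leaving this set, and only finitely many additions can occur.
\end{proof}

\section{Strict aggregation functions: Contagion}\label{sec:main}

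\subsection{Ratchet networks}

Fix integers $R\ge2$, $\lambda\ge2$, $n\ge R^2$ and an even integer $L\ge2$. Put
\[
K=R^2,\qquad \delta=\frac1{K+1},\qquad n_i=nR^{L-i}\quad(0\le i\le L),\qquad N=n_0n_1\le n^2K^L,
\]
and let $J$ be the least positive integer such that $\lambda^J\ge N$.

\begin{definition}
A \emph{module} consists of the following layers of agents, from left to right:
\begin{itemize}
\item[-] the \emph{core} $C$, with $K$ agents;
\item[-] the \emph{filter} $V_0,V_1,\dots,V_L$, with $|V_0|=N$ and $|V_i|=n_i$ for $i\ge1$;
\item[-] the \emph{ladder} $H_1,W_1,\dots,H_J,W_J$, with $|H_r|=1$ and $|W_r|=\lambda^{r-1}$.
\end{itemize}
The layer $H_1$ is called the \emph{gate}. The \emph{ratchet network} is obtained by placing modules $0,1,2,\dots$ from left to right, and linking every agent to all agents of the adjacent layers, with one exception. Each $V_0$ is split into $n_1$ \emph{groups} of $n_0$ agents, one group for each agent of $V_1$, and an agent of $V_1$ is linked in $V_0$ to its own group only.
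\end{definition}

All modules are alike, so the degrees are bounded. The sizes are chosen so that an agent of $V_i$ has exactly a share $\delta$ of its neighbors on its right if $i<L$, and at most this share if $i=L$.

Here is the idea, stated informally. When $K$ is large, activity runs easily through the filter from left to right, even under a high threshold. The price is the one identified by Morris: the number of links at the front is divided by $K$ at each layer. The ladder recovers the lost factor $K^L$. It does so through lucky activations of single agents of growing degree, so its probability of success is only polynomially small, say $K^{-\kappa L}$. Attempts are repeated for as long as the core stays active. Now inactivity travels back through the filter with a factor of about $f'(1)/K$ per layer. The front therefore advances if
\[
f'(1)\,K^{\kappa-1}<1
\]
and $L$ is large. This holds if $f'(1)=0$. If $f'(0)>0$, then $\kappa$ can be brought close to $1$, and $f'(1)<1$ is enough.

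\subsection{Main results}

No differentiability is needed. We write
\[
\beta=\limsup_{p\downarrow0}\frac{g(p)}p,
\]
which equals $f'(1)$ when this derivative exists.

\begin{theorem}\label{th:main}
Let $f$ be an aggregation function with $f(p)>0$ for all $p>0$, for instance a strict one. Assume that
\begin{enumerate}[(a)]
\item $\beta=0$, or
\item $\beta<1$ and $\liminf_{p\downarrow0}f(p)/p>0$.
\end{enumerate}
Then $f$ is contagious in some ratchet network. In this network, every pair of neighbors takes over with positive probability, and there are finite sets that take over with probability arbitrarily close to $1$.
\end{theorem}
(see proof in Appendix~\ref{appB})

\medskip

For the usual S-shaped functions with $f'(0)>0$, it follows that the voter model is the only obstruction.

\begin{corollary}\label{co:S}
Let $f$ be continuously differentiable with $f'(0)>0$. Assume that, for some $p^*\in[0,1]$, $f'$ is nondecreasing on $[0,p^*]$ and nonincreasing on $[p^*,1]$. The following are equivalent:
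\begin{enumerate}[(i)]
\item $f$ is contagious in some network;
\item $f(p)>p$ for some $p$;
\item $f'(1)<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{pr:no} shows that (i) implies (ii), and Theorem~\ref{th:main}(b) that (iii) implies (i). If (iii) fails, then $f'\ge1$ on $[p^*,1]$, so $f(p)\le p$ on this interval. Since $f$ is convex on $[0,p^*]$, the inequality holds there too, and (ii) fails.
\end{proof}

In Theorem~\ref{th:main} the network depends on $f$. One could hope that, in a fixed network, the bound $1/2$ returns once the noise is small enough. It does not.

\begin{theorem}\label{th:small}
For every $q\in(0,1)$ there are a network and a finite set $X$ with the following properties.
\begin{enumerate}[(i)]
\item For all integers $m,k$ with $1\le m\le qk$, the set $X$ takes over under $f_{m,k}$ with probability at least $1-e^{-k}$.
\item Under $f^{q,\varepsilon}$ with $\varepsilon>0$, the set $X$ takes over with probability $1-O(\varepsilon)$ as $\varepsilon\to0$.
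\end{enumerate}
\end{theorem}
(see proof in Appendix~\ref{appC})

\begin{corollary}\label{co:game}
Fix a finite symmetric two-player game. Suppose that at each date every agent best responds to the previous actions of $k$ neighbors drawn with replacement. There are a network, a finite set $X$ and an integer $k_0$ such that the following holds for every $k\ge k_0$ and every strict Nash equilibrium $(s,s)$. If the agents of $X$ start with $s$, then with probability at least $1-e^{-k}$ every agent eventually plays $s$ forever, whatever the initial actions outside $X$.
\end{corollary}

\begin{proof}
Choose $q_0\in(0,1)$ such that each of these actions $s$ is the unique best response to every mixed action giving it weight at least $q_0$. Apply Theorem~\ref{th:small} with some $q\in(q_0,1)$. For $k\ge1/(q-q_0)$, the integer $m=\lceil q_0k\rceil$ is at most $qk$. Run the rule $f_{m,k}$ from $X$, using the same samples as the players. By induction, every active agent plays $s$.
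\end{proof}

\noindent These results call for three comments.
\begin{itemize}
\item The network built for $q$ serves every threshold $q_0<q$, both for large samples and, by monotonicity, for rare imitation. If $q_0>1/2$, the probability of contagion in this network tends to $1$ as the noise vanishes, and equals $0$ without noise.
\item For $m\ge2$ we have $f_{m,k}'(0)=0$. A small active share would disappear quickly in a well-mixed population, so the contagion is due to the network.
\item Agents with few neighbors are not essential. The network of Theorem~\ref{th:small} has minimum degree $K+1$, and the proof allows $K$ to be as large as one wishes.
\end{itemize}

\section{Functions that do not favor activity: Symmetry and polarization}\label{sec:bias}

We say that $f$ \emph{does not favor activity} if $f(p)+f(1-p)\le1$ for all $p$, that is, if $f\le g$. This holds for $f^{q,\varepsilon}$ when $q>1/2$. It holds for $f_{m,k}$ when $m>k/2$, since the dual of $f_{m,k}$ is $f_{k-m+1,k}$.

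A ratchet network has a left end, and the next result shows that some such asymmetry is unavoidable. Call a network \emph{homogeneous} if some agent has infinitely many images under its automorphisms. Examples are $\ZZ^d$, the hexagonal lattice, regular trees, and every network invariant under a nonzero translation.

\begin{theorem}\label{th:hom}
An aggregation function that does not favor activity is contagious in no homogeneous network.
\end{theorem}

\begin{proof}
Draw the initial statuses by independent fair coins. Let $E_1$ be the event that every agent is eventually active forever, and $E_0$ the same event for inactivity. Suppose that a finite set $X$ takes over with positive probability. Since $X\subseteq X_0$ with probability $2^{-|X|}$, monotonicity gives $\PP(E_1)>0$.

The coins and the sequences $U(x,\cdot)$ are independent and identically distributed across agents, and $E_1$ is invariant under automorphisms. Since balls are finite, homogeneity allows us to map any finite set of agents to a set disjoint from it. Approximating $E_1$ by an event that depends on finitely many agents, we obtain $\PP(E_1)=\PP(E_1)^2$. Hence $\PP(E_1)=1$.

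The inactive agents form a diffusion with the same initial law and with aggregation function $g\ge f$. Therefore $\PP(E_0)\ge\PP(E_1)=1$. This is impossible, because $E_0$ and $E_1$ are disjoint.
\end{proof}

We can now classify all sampling rules.

\begin{corollary}\label{co:sampling}
Let $1\le m\le k$.
\begin{enumerate}[(i)]
\item If $m\le k/2$, then $f_{m,k}$ is contagious in $\ZZ$.
\item If $k/2<m<k$, it is contagious in some network, but in no homogeneous network.
\item If $m=k$, it is contagious in no network.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (ii) follows from Theorems~\ref{th:small} and~\ref{th:hom}, and part (iii) from Proposition~\ref{pr:no}. For (i), start from $\{0,1\}$. The pairs $(x,t)$ with $x+t$ even and those with $x+t$ odd evolve independently. In each class, the active agents form a progression of step $2$. Until it vanishes, its two ends move independently by $\pm1$, outwards with probability $f_{m,k}(1/2)>1/2$. With positive probability, all four ends go to infinity without ever retreating beyond their starting points.
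\end{proof}

\citet{gra-rus-ven20} prove that a strict aggregation function has no fixed configuration other than the two unanimous ones. They interpret their results as excluding polarization, even with fluctuations allowed. Two ratchets facing each other show that this interpretation does not extend to all networks.

\begin{theorem}\label{th:pol}
Assume that $f$ satisfies the assumptions of Theorem~\ref{th:main} and does not favor activity. There are a network and an infinite set $S$, with infinite complement, such that the diffusion started from $X_0=S$ satisfies
\[
\sup_{t\ge0}\ \EE\,|X_t\,\triangle\,S|<\infty .
\]
\end{theorem}
(see proof in Appendix~\ref{appD})

\medskip

Such a function is necessarily strict. An example is $f_{m,k}$ with $k/2<m<k$. The society remains divided into the same two infinite camps, and the expected number of agents who disagree with their own camp stays bounded.

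\section{Nonstrict aggregation functions}\label{sec:nonstrict}

If $f$ reaches $1$ before unanimity, then a sufficiently cohesive set stays active forever. No filter is needed, and the ratchet becomes elementary. For continuous functions of this kind, Morris's obstruction is the only one.

\begin{theorem}\label{th:nonstrict}
Let $f$ be continuous, with $f(q)=1$ for some $q<1$. Then $f$ is contagious in some network if and only if $f(1/2)>0$. In that case, there is a network in which a finite set takes over almost surely.
\end{theorem}

\begin{proof}
Necessity is in Proposition~\ref{pr:no}. If $f(1/2)>0$, choose $p_0<1/2$ with $f(p_0)>0$. Then choose integers $B\ge1$ and $P\ge2$ such that
\[
\frac B{2B+2}\ge p_0,\qquad \frac{B+P-2}{2B+P-2}\ge q .
\]
Take layers $0,1,2,\dots$, where layer $i$ has $B+(i\bmod P)$ agents, and link consecutive layers completely. For $j\ge1$, let $S_j$ be the union of the first $jP$ layers.

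Every agent of $S_j$ has a share at least $q$ of its neighbors in $S_j$. So $S_j$ stays active once it is active. Every agent outside layer $0$ has a share at least $p_0$ of its neighbors in the preceding layer. Hence, if $S_j$ is active, then with probability at least $f(p_0)^{P|S_1|}$ the next $r$ layers are all active $r$ dates later, for each $r=1,\dots,P$. The attempt can be repeated indefinitely, so $S_{j+1}$ almost surely becomes active. Thus $S_1$ takes over almost surely.
\end{proof}

With redrawn thresholds bounded away from $1$, only the lowest possible threshold matters, however rarely it is drawn.

\section{Concluding remarks}\label{sec:conc}

Contagion in some network singles out the risk-dominant action when best responses are exact. With large finite samples, it no longer distinguishes between strict symmetric equilibria. For sampling rules in binary coordination games, risk dominance returns if the network is required to be homogeneous.

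Our networks are built for the purpose. Their degrees are large and very unequal, and the speed of contagion that the proof guarantees is very low. We do not know what happens if all agents must have the same degree, and we have treated simultaneous revisions only.

The classification of all aggregation functions is also incomplete. In particular, our theorems do not decide the general case of strict functions with $f'(0)=0<f'(1)<1$, nor that of functions which vanish near $0$ and stay below $1$ on $[0,1)$.

\begin{thebibliography}{99}

\bibitem[Berger(2001)]{ber01} E.~Berger. Dynamic monopolies of constant size. \emph{Journal of Combinatorial Theory, Series B}, 83:191--200, 2001.

\bibitem[Bergin and Lipman(1996)]{ber-lip96} J.~Bergin and B.~L. Lipman. Evolution with state-dependent mutations. \emph{Econometrica}, 64:943--956, 1996.

\bibitem[Blume(1993)]{blu93} L.~E. Blume. The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior}, 5:387--424, 1993.

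\bibitem[B\"uttiker(1987)]{but87} M.~B\"uttiker. Transport as a consequence of state-dependent diffusion. \emph{Zeitschrift f\"ur Physik B}, 68:161--167, 1987.

\bibitem[Ellison(1993)]{ell93} G.~Ellison. Learning, local interaction, and coordination. \emph{Econometrica}, 61:1047--1071, 1993.

\bibitem[Grabisch et~al.(2020)]{gra-rus-ven20} M.~Grabisch, A.~Rusinowska, and X.~Venel. Diffusion in large networks. arXiv:2010.09256, 2020.

\bibitem[Harris(1960)]{har60} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem[Landauer(1988)]{lan88} R.~Landauer. Motion out of noisy states. \emph{Journal of Statistical Physics}, 53:233--248, 1988.

\bibitem[Lelarge(2012)]{lel12} M.~Lelarge. Diffusion and cascading behavior in random networks. \emph{Games and Economic Behavior}, 75:752--775, 2012.

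\bibitem[Montanari and Saberi(2010)]{mon-sab10} A.~Montanari and A.~Saberi. The spread of innovations in social networks. \emph{Proceedings of the National Academy of Sciences}, 107:20196--20201, 2010.

\bibitem[Morris(2000)]{mor00} S.~Morris. Contagion. \emph{Review of Economic Studies}, 67:57--78, 2000.

\bibitem[Oyama and Takahashi(2015)]{oya-tak15} D.~Oyama and S.~Takahashi. Contagion and uninvadability in local interaction games: The bilingual game and general supermodular games. \emph{Journal of Economic Theory}, 157:100--127, 2015.

\bibitem[Oyama et~al.(2015)]{oya-san-ter15} D.~Oyama, W.~H. Sandholm, and O.~Tercieux. Sampling best response dynamics and deterministic equilibrium selection. \emph{Theoretical Economics}, 10:243--281, 2015.

\bibitem[P\c{e}ski(2025)]{pes25} M.~P\c{e}ski. Random utility coordination games on networks. \emph{Theoretical Economics}, 20:583--622, 2025.

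\bibitem[Sandholm(2001)]{san01} W.~H. Sandholm. Almost global convergence to $p$-dominant equilibrium. \emph{International Journal of Game Theory}, 30:107--116, 2001.

\bibitem[Stahl et~al.(2026)]{sta-lak-khe26} C.~Stahl, E.~Lake, and V.~Khemani. Brownian ratchets and pumps universally simulate many-body active dynamics. arXiv:2607.01231, 2026.

\bibitem[Watts(2002)]{wat02} D.~J. Watts. A simple model of global cascades on random networks. \emph{Proceedings of the National Academy of Sciences}, 99:5766--5771, 2002.

\bibitem[Young(2011)]{you11} H.~P. Young. The dynamics of social innovation. \emph{Proceedings of the National Academy of Sciences}, 108:21285--21291, 2011.

\end{thebibliography}

\appendix

\section{Proof of intermediate results}\label{appA}

Theorems~\ref{th:main} and~\ref{th:small} follow from one quantitative statement. Fix a ratchet network and an aggregation function $f$. Assume that real numbers $\rho,b,\eta$ and an integer $\ell$ satisfy
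\begin{gather}
\delta\le\rho\le\tfrac12,\qquad 0<\eta\le b,\qquad u:=b(1+\delta/\rho)<1,\qquad 1\le\ell\le L-1,\label{A1}\\
g(p)\le bp\ \text{ for }p\le2\rho,\qquad g(p)\le\eta p\ \text{ for }p\le2^{1-\ell}\rho.\label{A2}
\end{gather}
Define
\[
t_*=L+2+2n,\qquad c=\frac1{16}\prod_{s\ge0}(1-b2^{-s})^{K+1}>0,\qquad \chi=(ue^{1-u})^{2^{-\ell}\rho n},
\]
and assume also that
\begin{equation}\label{A3}
2N\le2^n,\qquad t_*N\chi\le c .
\end{equation}
Finally, put
\[
\sigma=\frac{f(\delta)}2,\qquad a=\sigma f(\sigma)f\Big(\frac\sigma{1+\lambda}\Big),\qquad
\alpha=\begin{cases}a^{J+K}&\text{if }J\ge2,\\ f\big(\tfrac1{N+1}\big)^{K+2}&\text{if }J=1.\end{cases}
\]

\begin{proposition}\label{pr:ratchet}
Assume (\ref{A1})--(\ref{A3}). Let $M\ge1$ be an integer, let $T=M(2t_*+2J)$, and let
\begin{equation}\label{eq:theta}
\theta=e^{-c^2\alpha M}+T\big(K^{-L}\eta^{L-\ell-1}+N\chi\big).
\end{equation}
If $\theta<1/2$, then for every $j\ge1$ the union of modules $0,\dots,j$ takes over with probability at least $1-2\big(\theta/(1-\theta)\big)^j$.
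\end{proposition}

Number all the layers of the network consecutively. We say that layer $i$ is \emph{lit} at date $t$ if all agents of layers $i,i-2,i-4,\dots$ are active at $t$. Since $f(1)=1$,
\begin{equation}\label{eq:lit}
\text{if layer $i$ is lit at $t$, then layer $i-2$ is lit at $t$ and layer $i-1$ is lit at $t+1$,}
\end{equation}
provided these layers exist. The gate is $L+2$ layers after the core, an even number, so a lit gate implies a lit core. The three lemmas below hold for every initial set satisfying their hypothesis.

\subsection{Climbing the ladder}

\begin{lemma}\label{le:ladder}
If a gate is lit at date $0$, then the next core is lit at date $2J$ with probability at least $\alpha$.
\end{lemma}

\begin{proof}
Write $H_{J+1}$ for the next core. Suppose that $H_r$ is lit at date $t$, where $r\le J$. By (\ref{eq:lit}), $H_{r+1}$ is lit at $t+2$ as soon as all agents of $H_r\cup H_{r+1}$ are active at $t+2$.

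An agent of $W_r$ has at most $K+1$ neighbors, one of which is in $H_r$. It is therefore active at $t+1$ with probability at least $f(\delta)=2\sigma$. The active share of $W_r$ lies in $[0,1]$ and has mean at least $2\sigma$, so it is at least $\sigma$ with probability at least $\sigma$. Assume that this occurs.

The left neighbors of $H_r$ are all active at $t+1$, so the agent of $H_r$ sees an active share at least $\sigma$. An agent of $H_{r+1}$ has at most $\lambda|W_r|$ right neighbors, so it sees an active share at least $\sigma/(1+\lambda)$. The step thus succeeds with probability at least $a$ if $r<J$, and at least $a^K$ if $r=J$. Multiplying gives the bound $a^{J+K}$.

If $J=1$, it suffices that the single agent of $W_1$ be active at date $1$, and that the $K+1$ agents of $H_1\cup H_2$ be active at date $2$. Each of these agents then has an active neighbor when it revises, and has at most $N+1$ neighbors. This gives the second bound.
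\end{proof}

\subsection{The filter}

Fix a module whose core is lit at date $0$. A pair $(x,t)$ is \emph{relevant} if $t$ has the same parity as the distance, counted in layers, from the core to $x$. Thus the core and the gate are relevant at even dates, and $V_i$ at dates $t\equiv i+1\pmod 2$. The status at a relevant pair depends on the previous date only through relevant pairs.

\paragraph{Blocks.} A \emph{block} is a group of $V_0$ or one of the layers $V_0,\dots,V_L$. There are $n_1+L+1\le N$ blocks, and each has at least $n$ agents. We use two facts.
\begin{enumerate}
\item[(F1)] The left neighbors of an agent of the filter form either a block or the core. If their inactive share is at most $\rho$, the agent sees an inactive share $p\le\rho+\delta\le2\rho$. In that case $g(p)\le bp\le u\rho$.
\item[(F2)] Let $r\ge2^{-\ell}\rho$. If the agents of a block are inactive independently, with average probability at most $ur$, then the inactive share of the block exceeds $r$ with probability at most $\chi$.
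\end{enumerate}
The second fact is the Chernoff bound. If the block has $\nu$ agents and $I$ of them are inactive, then $\EE u^{-I}\le e^{(1-u)r\nu}$. Markov's inequality gives $\PP(I\ge r\nu)\le(ue^{1-u})^{r\nu}\le\chi$.

\paragraph{An auxiliary process.} We compare $X$ with a process $Y$ that has the same initial set and uses the same variables $U$, with two changes.
\begin{itemize}
\item[-] Some relevant pairs $(x,t)$ are given a \emph{slope} $z\in\{b,\eta\}$. At such a pair, $x$ is active if and only if $U(x,t)\le1-\min(g(p),zp)$, where $p$ is the share of its neighbors outside $Y_{t-1}$.
\item[-] Some of the pairs with a slope are \emph{pinned}. There the agent is declared active in any case. A pinned pair is \emph{confirmed} if the preceding inequality holds.
\end{itemize}
The core will always be pinned at dates $2,4,\dots$. By (\ref{eq:lit}), it is then lit in $Y$ at every even date, and its left neighbors are active at every odd date. Induction on the date gives:
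\begin{enumerate}
\item[(F3)] Suppose that, up to date $t$, all pinned pairs are confirmed and $g(p)\le zp$ at all pairs with a slope. Then $X$ and $Y$ coincide up to date $t$.
\end{enumerate}

\begin{lemma}\label{le:forward}
If a core is lit at date $0$, then the gate of the same module is lit at date $t_*$ with probability at least $c$.
\end{lemma}

\begin{proof}
Give the slope $b$ to the relevant pairs of the core with $t\ge2$, of $V_i$ with $t\ge i+1$, and of the gate with $t\ge L+2$. Among these pairs, pin those of the core and of the gate.

Let $G$ be the event that, in $Y$, for every $i$, each block contained in $V_i$ has inactive share at most $\rho$ at all its relevant dates in $[i+1,t_*]$. If these bounds hold at date $t-1$, then by (F1) and (F2) a given bound fails at date $t$ with conditional probability at most $\chi$. Hence
\[
\PP(G^c)\le t_*N\chi\le c .
\]
On $G$, an inactive share at most $2\rho$ is seen at every pair with a slope, up to date $t_*$. For the filter this is (F1). For the core the share is at most $\rho$, and for the gate it is at most $\rho+1/(n+1)\le\rho+\delta$.

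For $s\ge0$, let $d(i,s)$ be the maximum over $x\in V_i$ of $\PP(x\notin Y_{i+1+2s})$. The definition of $Y$ gives
\[
d(i,s)\le b\big(d(i-1,s)+\delta\,d(i+1,s-1)\big)\qquad(0\le i\le L).
\]
Here we set $d(i,-1)=1$, and $d(-1,s)=d(L+1,s)=0$ for $s\ge0$, which expresses the pinning. Since $b(1+2\delta)\le u<1$, induction on $s$, and on $i$ for fixed $s$, yields $d(i,s)\le2^{-s}$. This has three consequences.
\begin{itemize}
\item[-] A given core agent is confirmed at date $2s+2$ with probability at least $1-b2^{-s}$.
\item[-] The gate is confirmed at date $L+2+2s$ with probability at least
\[
1-b\,\frac{n2^{-s}+1}{n+1}\ \ge\ \frac n{n+1}\,(1-b2^{-s}).
\]
\item[-] The layers $V_1,V_3,\dots,V_{L-1}$ contain at most $N$ agents, and for each of them $t_*=i+1+2s$ with $s\ge n$. They are entirely active in $Y_{t_*}$ with probability at least $1-N2^{-n}\ge1/2$.
\end{itemize}
Let $E$ be the event that this last property holds and that all pinned pairs are confirmed up to $t_*$. As $\min(g(p),bp)$ is nondecreasing in $p$, each of the events listed is decreasing in the variables $U$. By the inequality of \citet{har60}, the probability of an intersection of decreasing events of independent variables is at least the product of their probabilities. Therefore
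\[
\PP(E)\ge\frac12\Big(\frac n{n+1}\Big)^{n+1}\prod_{s\ge0}(1-b2^{-s})^{K+1}\ge2c .
\]
On $E$ the gate is lit in $Y$ at date $t_*$. On $E\cap G$ it is also lit in $X$, by (F3). Finally, $\PP(E\cap G)\ge2c-c=c$.
\end{proof}

\begin{lemma}\label{le:backward}
If a gate is lit at date $0$, then the core of the same module is lit at all even dates up to $T$, except with probability at most $T(K^{-L}\eta^{L-\ell-1}+N\chi)$.
\end{lemma}

\begin{proof}
Put $z_i=\eta$ for $2\le i\le L-\ell$, and $z_i=b$ for the other $i\in\{0,\dots,L\}$. Give the slope $z_i$ to all relevant pairs of $V_i$ with $t\ge1$. Pin the core at dates $2,4,\dots$, with slope $b$. Nothing else is changed.

\smallskip
\emph{Step 1: the slopes rarely have an effect.} Let $\rho_i=2^{-\min(L-i,\ell)}\rho$, so that $\rho_i\le\rho_{i+1}\le2\rho_i$ and $\rho_L=\rho$. Let $G$ be the event that in $Y$, at their relevant dates up to $T$, each group of $V_0$ has inactive share at most $\rho$ and each layer $V_i$ has inactive share at most $\rho_i$.

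These bounds hold at date $0$, because the gate is lit. Suppose that they hold at date $t-1$, and that $V_i$ is relevant at $t$. Then (F1) applies to each agent of $V_i$. Moreover, the average over $V_i$ of the inactive share seen by its agents is at most
\[
\begin{cases}
\delta\rho_1&\text{if }i=0,\\
(1-\delta)\rho_{i-1}+\delta\rho_{i+1}&\text{if }0<i<L,\\
\rho+\delta&\text{if }i=L.
\end{cases}
\]
For $i=0$ and $i=1$ we have used that the groups have equal sizes. Since $\rho\le1/2$, each of these numbers is at most $(1+\delta/\rho)\rho_i$. So the average probability of inactivity in $V_i$ is at most $u\rho_i$. Applying (F2) to the groups and to the layers, we obtain $\PP(G^c)\le TN\chi$.

On $G$, an inactive share at most $2\rho$ is seen at every pair with a slope, up to date $T$. For $2\le i\le L-\ell$, all agents of $V_i$ have the same neighbors, so each of them sees an inactive share at most $(1+\delta/\rho)\rho_i\le2^{1-\ell}\rho$. By (\ref{A2}), the condition $g(p)\le zp$ in (F3) holds on $G$ up to date $T$.

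\smallskip
\emph{Step 2: inactivity rarely reaches the core.} Put $D_{L+1}=1$ and $D_i=z_iD_{i+1}/K$ for $0\le i\le L$. We claim that $\PP(x\notin Y_t)\le D_i$ for every relevant pair with $x\in V_i$. This is true at $t=0$. If it is true at $t-1$, then for $1\le i\le L$,
\[
\PP(x\notin Y_t)\le z_i\big((1-\delta)D_{i-1}+\delta D_{i+1}\big)=z_iz_{i-1}\delta D_i+(1-\delta)D_i\le D_i ,
\]
where we have used $K\delta=1-\delta$. For $i=L$ the share of right neighbors is smaller than $\delta$, which only helps, as $D_{L-1}\le D_{L+1}$. For $i=0$ the term from the left is absent, because the core is active. This proves the claim.

It follows that a pinned pair is unconfirmed with probability at most $D_0\le K^{-L-1}\eta^{L-\ell-1}$. There are at most $KT$ pinned pairs up to date $T$. If they are all confirmed and $G$ holds, then $X$ and $Y$ coincide up to $T$ by (F3), and the core is lit at all even dates up to $T$.
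\end{proof}

\subsection{Global procedure}\label{sec:global}

A \emph{stage of level $j$} starts at a date at which gate $j$ is lit. Counting time from its start, it ends at the first positive even date at which gate $j+1$ is lit or core $j$ is not lit, and at date $T$ at the latest. It \emph{succeeds} if gate $j+1$ is lit at its end, and \emph{fails} otherwise. Stages have three properties.

\begin{enumerate}
\item[(S1)] \emph{Given the past, a stage fails with probability at most $\theta$.}

Let $\tau=2t_*+2J$. Apply Lemma~\ref{le:forward}, Lemma~\ref{le:ladder} and Lemma~\ref{le:forward} again. If core $j$ is lit at some date, then gate $j+1$ is lit $\tau$ dates later with conditional probability at least $c^2\alpha$. Hence the probability that core $j$ is lit at $0,\tau,\dots,(M-1)\tau$, while gate $j+1$ is lit at none of $\tau,\dots,M\tau$, is at most $(1-c^2\alpha)^M\le e^{-c^2\alpha M}$. Adding the bound of Lemma~\ref{le:backward} gives (\ref{eq:theta}).

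\item[(S2)] \emph{At the end of the stage, gate $j-1$ is lit, if it exists.}

Core $j$ was lit two dates earlier. By (\ref{eq:lit}), the layer $H_J$ of module $j-1$ is lit at the end, and so is its gate.

\item[(S3)] \emph{Throughout the stage, all relevant pairs in the modules before $j$ are active.}

This follows from (\ref{eq:lit}), since core $j$ is lit at all even dates before the end.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{pr:ratchet}]
Suppose that gate $j$ is lit at date $0$. Run stages one after another, starting at level $j$. Raise the level by one after a success, lower it by one after a failure, and stop if it reaches $0$. This is possible by (S2).

By (S1), the levels can be coupled above a random walk with steps $\pm1$ that goes down with probability $\theta$. With probability at least $1-(\theta/(1-\theta))^j$, the level therefore never reaches $0$ and tends to infinity. Each stage lasts an even number of dates between $2$ and $T$, and each module has an even number of layers. So the relevant pairs are the same in all stages. By (S3), on this event every agent is active at all its sufficiently large relevant dates.

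If modules $0,\dots,j$ are initially active, then gate $j$ and the layer after it are both lit at date $0$. By (\ref{eq:lit}), gate $j$ is also lit at date $1$. The same argument, started at date $1$, covers the pairs of the other parity. A union bound completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{appB}

We choose the parameters in the following order.
\begin{enumerate}
\item Take $b\in(\beta,1)$, and $\rho\in(0,1/2]$ such that $g(p)\le bp$ on $[0,2\rho]$.
\item Take $K=R^2$ so large that $\delta\le\rho$ and $u<1$. This fixes $c>0$ and $\sigma>0$.
\item For each $\lambda\ge2$ we have $0<a<1$. Put $\kappa=\ln(1/a)/\ln\lambda$. We choose $\lambda$ such that $\beta K^{\kappa-1}<1$. In case (a), $\lambda=2$ will do. In case (b), $a$ is at least a constant times $1/\lambda$, so $\limsup_{\lambda\to\infty}\kappa\le1$, and any large $\lambda$ will do.
\item Take $\eta\in(\beta,b]$ with $\eta K^{\kappa-1}<1$, and $\ell\ge1$ such that $g(p)\le\eta p$ on $[0,2^{1-\ell}\rho]$.
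\end{enumerate}

Keeping these fixed, put $n=L^2$ and let the even integer $L$ tend to infinity. Then $N\le L^4K^L$, and $\chi=e^{-c'L^2}$ for a constant $c'>0$. Hence $n\ge K$, $J\ge2$ and (\ref{A1})--(\ref{A3}) all hold for large $L$. Since $J\le1+\ln N/\ln\lambda$, we have $J=O(L)$ and
\[
\alpha=a^{J+K}\ge a^{K+1}N^{-\kappa}.
\]
Take $M=\lceil L/(c^2\alpha)\rceil$. Then $T\le L^{O(1)}K^{\kappa L}$, and
\[
\theta\le e^{-L}+L^{O(1)}\big(\eta K^{\kappa-1}\big)^L+e^{-c'L^2+O(L)}\longrightarrow0 .
\]
Fix a large $L$ for which $\theta<1/4$. By Proposition~\ref{pr:ratchet}, the union of modules $0,\dots,j$ takes over with a probability that tends to $1$ as $j\to\infty$.

Finally, start from two neighbors $x,y$. Since $f(p)>0$ for $p>0$, all agents adjacent to a finite active set are active at the next date with positive probability. So, with positive probability, $X_t$ is the ball of radius $t$ around $\{x,y\}$. For large $t$ this ball contains modules $0,\dots,j$, and the conclusion follows from monotonicity and the Markov property. \qed

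\section{Proof of Theorem~\ref{th:small}}\label{appC}

Put $w=1-q$. Fix $\rho\in(0,w/2]$ with $2(2\rho)^w\le1/16$, and then any $K=R^2$ with $\delta\le\rho$. For a large even $L$, take
\[
n=2^L,\qquad \ell=L/2,\qquad \lambda=N .
\]
Then $J=1$, $N\le(4K)^L$ and $2N\le2^n$. In both cases below we have $b\le1/16$. Hence $u\le2b<1$, and $c$ is bounded below by a positive constant that depends only on $K$. Let $X$ be the union of modules $0$ and $1$.

\paragraph{Sampling.} An agent is inactive only if at least $k-m+1\ge wk+1$ of its draws are inactive. Therefore
\[
g(p)\le2^kp^{k-m+1}\le(2p^w)^k\,p .
\]
So (\ref{A1}) and (\ref{A2}) hold with $b=16^{-k}$ and $\eta=2^{-\ell wk}b$. Moreover $ue^{1-u}\le2e\cdot16^{-k}\le e^{-k}$, which gives $\chi\le\exp(-k\rho2^{L/2})$. Thus (\ref{A3}) holds for all $k$ once $L$ is large.

Since $f_{m,k}(p)\ge p^k$, we have $\alpha\ge(N+1)^{-k(K+2)}$. Take $M=\lceil(k+2)/(c^2\alpha)\rceil$. Then $T\le e^{BkL}$ for a constant $B$ that depends only on $K$, and
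\[
\theta\le e^{-k-2}+e^{BkL}\Big(2^{-wkL(L-2)/4}+(4K)^L\exp(-k\rho2^{L/2})\Big).
\]
If $L$ is large enough, independently of $m$ and $k$, the second term is at most $e^{-3k}\le e^{-k-2}$. Then $\theta\le2e^{-k-2}$, so that $2\theta/(1-\theta)\le e^{-k}$. Proposition~\ref{pr:ratchet} with $j=1$ gives (i).

\paragraph{Imitation.} We also require that $L/2-1\ge K+4$ and $\rho2^{L/2}\ge K+4$. The network is now fixed, and $\varepsilon\to0$.

For $p\le2\rho\le w$ we have $g(p)=\varepsilon p$, so we can take $b=\eta=\varepsilon$. Both $\eta^{L-\ell-1}$ and $\chi$ are $O(\varepsilon^{K+4})$. In particular, (\ref{A3}) holds for small $\varepsilon$. Moreover $\alpha\ge(\varepsilon/(N+1))^{K+2}$. With $M=\lceil\varepsilon^{-K-3}\rceil$, the product $c^2\alpha M$ is at least a constant times $1/\varepsilon$, and $T=O(\varepsilon^{-K-3})$. Hence $\theta=O(\varepsilon)$, and Proposition~\ref{pr:ratchet} gives (ii). \qed

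\section{Proof of Theorem~\ref{th:pol}}\label{appD}

Take the parameters of Appendix~\ref{appB}, for which $\theta<1/4$. Let $S$ consist of modules $\dots,-2,-1,0$, linked as in a ratchet network. Place a mirror image $S'$ on its right, and add one link between an agent of the last layer of $S$ and its image. The result is a network with layers indexed by $\ZZ$. Start from $X_0=S$.

The analysis of a stage of level $j$ uses nothing about the agents beyond gate $j+1$, except that this gate has one right neighbor. It does not use that there are finitely many layers on the left either. So (S1)--(S3) hold for all stages of level $j\le-1$.

Gate $-1$ is lit at dates $0$ and $1$. From each of these two dates, run stages as in Section~\ref{sec:global}, starting at level $-1$, with one change: a success at level $-1$ is followed by another stage of level $-1$. This is possible because gate $-1$ is lit whenever gate $0$ is.

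Let $x$ belong to module $-j$, where $j\ge2$, and let $t\ge1$. Consider the sequence of stages for which $(x,t)$ is relevant. If $x\notin X_t$, then by (S3) the last stage started by date $t$ has level at most $-j$. Let $s\le t$ be the last date at which a stage of level $-1$ started, and let $\nu$ be the number of stages completed between $s$ and $t$. Then $\nu\ge j-1$, at least half of these $\nu$ stages failed, and $t-(\nu+1)T<s\le t$.

For fixed $s$ and $\nu$, the probability that a stage starts at $s$ and that at least half of the $\nu$ stages from then on fail is at most $2^\nu\theta^{\nu/2}$, by (S1). Therefore
\[
\PP(x\notin X_t)\le T\sum_{\nu\ge j-1}(\nu+1)(4\theta)^{\nu/2}.
\]
This bound does not depend on $t$ and is summable in $j$. All modules have the same finite size, so $\sup_t\EE|S\setminus X_t|<\infty$.

The inactive agents form a diffusion started from $S'$, with aggregation function $g\ge f$. By monotonicity and the mirror symmetry, $\EE|S'\cap X_t|\le\EE|S\setminus X_t|$. Adding the two bounds proves the theorem. \qed

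\end{document}
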